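# Saddle avoidance in event-triggered gradient tracking with randomized broadcast times

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Event-triggered optimization algorithms have discontinuous update maps, so the stable manifold argument that excludes convergence to saddle points does not apply to them. We show that, for event-triggered gradient tracking, randomizing the broadcast times is enough. No noise is added to iterates, gradients or messages. We assume $C^2$ costs with Lipschitz gradients, a small step-size, and a guard that keeps consensus stable, such as a timeout with sufficiently lazy weights. First, we multiply a discounted progress-based threshold, or any positive nonincreasing threshold sequence, by a suitable random factor. From almost every initial point, the algorithm then almost surely avoids all strict saddles, including degenerate and non-isolated ones. Second, for analytic costs and nondegenerate saddles, the same conclusion holds for every scheduler, even an adversarial one, once its unforced decisions are flipped with an arbitrarily small fixed probability. Finally, we give an open family of problems on which the deterministic progress-based rule converges to a strict saddle from an open set of initial points.**

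## I. Introduction

In event-triggered distributed optimization, an agent broadcasts only when its variables have moved far enough from the values it last sent. Liu and Shi [1] applied this idea to gradient tracking for nonconvex problems, with a threshold proportional to the agent's latest step. Their guarantee, like those for related schemes on general nonconvex costs [2]–[5], concerns first-order stationarity. Gradient tracking with full communication does more, since it avoids strict saddle points from random initial conditions [6]. This paper asks how that property can be kept when the state decides who communicates.

Proofs of saddle avoidance fall mostly into two groups. The first uses stable manifolds and a random initial point [6]–[8]. It has been extended to prescribed sequences of maps [9] and, path by path, to stochastic methods without the usual excitation hypothesis [10]. A map that is selected by a test on the state is discontinuous and falls outside this theory. Muşat and Boumal [11] identify this obstacle for line search and resolve it by making the switching stop. An event trigger may switch forever.

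The second group relies on noise with a component along the unstable directions [12]. In distributed optimization such noise has been supplied by added perturbations [13] and by stochastic quantization [14]. Random broadcast times need not supply it. For example, where the local costs are the same quadratic, the average iterate follows gradient descent under every schedule.

We prove that random timing nevertheless suffices. The standing assumptions are $C^2$ costs with Lipschitz gradients, a guard on the schedule that keeps consensus stable, and a step-size below a bound that does not depend on the saddle.

- Theorem 1 concerns a discounted version of the threshold of [1] and the conventional nonincreasing thresholds. The threshold is multiplied by a bounded random factor, which is zero with an arbitrarily small positive probability and otherwise has a bounded density. From almost every initial point, all strict saddles are then avoided almost surely.
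- Theorem 2 allows any scheduler whose unforced decisions are flipped with a small positive probability. It requires analytic costs and covers nondegenerate saddles. One null set of initial points serves for all such schedulers.
- Theorem 3 shows that the deterministic rule of [1] can be attracted to a strict saddle, at arbitrarily small values of $\alpha L$ and for triggering parameters slightly above one.

To our knowledge, no published second-order guarantee for event-triggered optimization uses randomness only in the timing and the initial point.

The idea behind Theorem 1 comes from the data-rate theorem [15] and from the fact that triggering times carry information [16]. To hold a set of positive volume near a saddle, the schedule must reveal the unstable coordinate at a positive rate. We show that a randomized threshold reveals it at rate zero, measuring the rate by the maximum-likelihood sum of Shtarkov [17]. Theorem 2 rests on the finite generation of ideals of analytic germs. Random triggers themselves are known from remote estimation [18], and thresholds built from several past steps appear in [4].

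Section II states the problem and Section III describes the algorithm. Section IV proves the avoidance theorems, Section V gives the counterexample, and Section VI concludes.

## II. Problem Statement and Preliminaries

### A. Basic Set-up

A network of $n$ agents solves

$$\min_{x\in\mathbb R^d}\ f(x)=\frac1n\sum_{i=1}^n f_i(x). \tag{1}$$

Agent $i$ knows only $f_i$. The network is described by a doubly stochastic matrix $P$, whose off-diagonal entries vanish except between neighbors.

*Assumption 1:* Each $f_i$ is $C^2$ with $\|\nabla^2f_i\|\le L$, and $\inf f>-\infty$.

A critical point $x^*$ is a *strict saddle* if $\nabla^2f(x^*)$ has a negative eigenvalue. It is *nondegenerate* if $\nabla^2f(x^*)$ is invertible.

### B. Gradient Tracking under a Broadcast Schedule

We use the recursion of [1] with step-size $\alpha$. Agent $i$ holds $q_i=[x_i;\sigma_i]$, where $\sigma_i$ is $\alpha$ times its gradient tracker. Its last broadcast is $\hat q_i=[\hat x_i;\hat\sigma_i]$. Bold letters stack the agents' variables, and $\mathcal L=(I-P)\otimes I$. The update is

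$$\begin{aligned}\mathbf x^{t+1}&=\mathbf x^t-\boldsymbol\sigma^t-\mathcal L(\hat{\mathbf x}^t-\hat{\boldsymbol\sigma}^t),\\ \boldsymbol\sigma^{t+1}&=\boldsymbol\sigma^t-\mathcal L\hat{\boldsymbol\sigma}^t+\mathbf G^t,\qquad G_i^t=\alpha\big(\nabla f_i(x_i^{t+1})-\nabla f_i(x_i^t)\big),\end{aligned}\tag{2}$$

started from $q_i^0=\hat q_i^0=[x^0;\alpha\nabla f_i(x^0)]$.

Put $\omega_i^t=1$ if agent $i$ broadcasts in slot $t\ge1$, so that $\hat q_i^t=q_i^t$. Otherwise $\omega_i^t=0$ and $\hat q_i^t=\hat q_i^{t-1}$. We call $\omega$ the *schedule* and $\omega^{1:t}$ a *prefix*. A slot is *full* if every agent broadcasts. An initial point and a schedule determine a *run*. In [1], agent $i$ broadcasts when

$$\|\hat q_i^{t-1}-q_i^t\|^2\ge\eta\|x_i^t-x_i^{t-1}\|^2. \tag{3}$$

## III. Algorithm Development

### A. Guarded Communication

A *guard* is a fixed rule that reads the last $B$ slots and names agents that must broadcast in the next one. Slots $t\le0$ count as full. A schedule is *admissible* if it obeys the guard. Every admissible prefix can thus be continued by full slots.

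*Assumption 2:* There are $C_0$ and $\beta_0\in(0,1)$ such that, under every admissible schedule, the recursion

$$b^{t+1}=b^t-(I-P)\hat b^t,\qquad \hat b_i^{t+1}=\omega_i^{t+1}b_i^{t+1}+(1-\omega_i^{t+1})\hat b_i^t, \tag{4}$$

started at any time $s$ from any $b^s,\hat b^s\in\mathbb R^n$ with $\mathbf 1^Tb^s=0$, satisfies $\|(b^t,\hat b^t)\|\le C_0\beta_0^{t-s}\|(b^s,\hat b^s)\|$.

This can be arranged on every connected undirected graph, with any timeout.

*Lemma 1:* Assumption 2 holds in each of the following cases.

i) An agent that has been silent for $B-1$ slots must broadcast, and $P=(1-h)I+hP_0$. Here $P_0$ is doubly stochastic, $\|P_0-\frac1n\mathbf 1\mathbf 1^T\|\le1-\kappa$, and $0<h\le\kappa/(20B)$.

ii) $P=\frac1n\mathbf 1\mathbf 1^T$, and every slot that is not full must be followed by two full slots. In this case every $\beta_0\in(0,1)$ works.

The proof is in Appendix A.

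### B. Randomized Thresholds

Fix $\beta\in(\beta_0,1)$. Agent $i$ broadcasts when the guard requires it or when

$$\|\hat q_i^{t-1}-q_i^t\|\ge U_i^t\,m_i^t. \tag{5}$$

We treat a progress-based and a time-dependent choice of $m_i^t$:

- **(P)** $m_i^t=\max\{\|x_i^t-x_i^{t-1}\|,\ \beta m_i^{t-1}\}$, with fixed constants $m_i^0>0$.
- **(T)** $m_i^t=\rho_t$, where $(\rho_t)$ is a fixed positive nonincreasing sequence.

*Assumption 3:* The factors $U_i^t$ are i.i.d. in a bounded interval $[0,\bar U]$. Their distribution function $F$ is Lipschitz on $[0,\infty)$, and $p:=F(0)>0$.

For instance, $U_i^t$ may be zero with a tiny probability $p$ and otherwise uniform on a tiny interval around $\sqrt\eta$. The bound $\|\hat q_i^t-q_i^t\|\le\bar Um_i^t$ holds in every slot.

> **Algorithm 1** Gradient tracking with randomized thresholds
>
> **Input:** $\alpha$, $x^0$, a guard, and a threshold of type (P) or (T)
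>
> **Initialize:** each agent broadcasts $q_i^0$
>
> **for** $t=1,2,\dots$, each agent $i$ **do**
> 1. compute $q_i^t$ by (2), update $m_i^t$, and draw $U_i^t$
> 2. broadcast $q_i^t$ if the guard requires it or (5) holds
> 3. store the values received from its neighbors

## IV. Second-order Analysis

Assumptions 1 and 2 hold throughout this section, and all schedules are admissible. We put $a=\alpha L$ and assume $a\le a_0$. The constant $a_0\in(0,1/8]$ will be decreased finitely many times. It depends only on $P$, the guard and $\beta$, as do the constants $C$, $C_1$ and $\Gamma$ in Section IV-A.

### A. Analysis Set-up

Bars denote averages over the agents. By (2),

$$\bar x^{t+1}=\bar x^t-\bar\sigma^t,\qquad \bar\sigma^t=\frac\alpha n\sum_i\nabla f_i(x_i^t).$$

Collect the disagreements in

$$y=(\mathbf x-\mathbf 1\otimes\bar x,\ \ \hat{\mathbf x}-\mathbf 1\otimes\bar x,\ \ \boldsymbol\sigma-\mathbf 1\otimes\bar\sigma,\ \ \hat{\boldsymbol\sigma}-\mathbf 1\otimes\bar\sigma).$$

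Then $y^{t+1}=M(\omega^{t+1})y^t+R(\omega^{t+1})(\bar\sigma^t,\mathbf G^t)$ for linear maps $M$ and $R$ that do not depend on the costs. The map $M$ is block triangular, and both diagonal blocks are the recursion (4). Hence admissible products of $k$ factors have norm at most $C\beta_1^k$, where $\beta_1=(\beta_0+\beta)/2$. Define

$$|y|_t=\sup\ \beta_1^{-k}\|M(\omega^{t+k})\cdots M(\omega^{t+1})y\|,$$

with the supremum over $k\ge0$ and all admissible continuations of $\omega^{1:t}$. This is a norm with $\|y\|\le|y|_t\le C\|y\|$, and

$$\begin{aligned}|y^{t+1}|_{t+1}&\le\beta_1|y^t|_t+C(\|\bar\sigma^t\|+\|\mathbf G^t\|),\\ \|\mathbf x^{t+1}-\mathbf x^t\|&\le C(|y^t|_t+\|\bar\sigma^t\|).\end{aligned}\tag{6}$$

By linearity, (6) also holds for the difference of two runs with the same schedule.

For a single run, put $g_t=\alpha\nabla f(\bar x^t)$, $N_t=\|g_t\|$, $E_t=|y^t|_t$ and $V_t=E_t+N_t$. Then

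$$\bar x^{t+1}=\bar x^t-g_t-e_t,\qquad\|e_t\|\le aE_t. \tag{7}$$

For two runs with the same schedule, the second marked by primes, put $\delta_t=\bar x^t-\bar x'^t$ and $\tilde E_t=|y^t-y'^t|_t$. Suppose that their iterates at times $t$ and $t+1$ lie in a convex set on which

$$\|\alpha\nabla^2f_i-A_i\|\le\varepsilon\quad\text{for all }i, \tag{8}$$

where the $A_i$ are fixed symmetric matrices, $\|A_i\|\le a$ and $0<\varepsilon\le a$. Put $A=\frac1n\sum_iA_i$ and $\tilde N_t=\|A\delta_t\|+\varepsilon\|\delta_t\|$. Writing gradient differences as averaged Hessians applied to $x_i^t-x_i'^t$ gives

$$\delta_{t+1}=\delta_t-A\delta_t-\tilde e_t,\qquad\|\tilde e_t\|\le\varepsilon\|\delta_t\|+a\tilde E_t. \tag{9}$$

*Lemma 2:* There is $\Gamma\ge1$ such that $\tilde E_0\le\Gamma a\|\delta_0\|$ and, for $\Gamma'\in\{\Gamma,2\Gamma\}$,

$$E_{t+1}-\Gamma'N_{t+1}\le\beta(E_t-\Gamma'N_t). \tag{10}$$

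Under (8), the same inequality holds for $(\tilde E,\tilde N)$, even if $\tilde E_{t+1}$ is increased by $\tilde N_t$.

*Proof:* For a single run, $\|\bar\sigma^t\|\le N_t+aE_t$ and $\|\mathbf G^t\|\le a\|\mathbf x^{t+1}-\mathbf x^t\|$. For two runs, $\|\bar\sigma^t-\bar\sigma'^t\|\le\tilde N_t+a\tilde E_t$. With $\mathbf d^t=\mathbf x^t-\mathbf x'^t$, condition (8) also gives

$$\|\mathbf G^t-\mathbf G'^t\|\le a\|\mathbf d^{t+1}-\mathbf d^t\|+2\varepsilon\|\mathbf d^t\|.$$

Inserting these bounds into (6), (7) and (9), we find that both pairs satisfy

$$E_{t+1}\le(\beta_1+C_1a)E_t+C_1N_t,\qquad |N_{t+1}-N_t|\le2a(N_t+aE_t). \tag{11}$$

Since $\tilde E_0\le Ca\|\delta_0\|$, we may enlarge $C_1$ so that $\tilde E_0\le C_1a\|\delta_0\|$. Take $\Gamma=2(C_1+1)/(1-\beta)$. Choose $a_0$ so that $\beta_1+C_1a+4\Gamma a^2\le\beta$ and $4a\le1-\beta$. Then

$$E_{t+1}+N_t-\Gamma'N_{t+1}\le\beta E_t-\big(\Gamma'(1-2a)-C_1-1\big)N_t\le\beta(E_t-\Gamma'N_t).\qquad■$$

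From now on $16\Gamma a\le1$. Call time $t$ *slow* if $E_t\le2\Gamma N_t$. By (10), every time after a slow time is slow. At slow times, $\|e_t\|\le N_t/8$. If $s$ is not slow, then $E_s<2(E_s-\Gamma N_s)$, so (10) gives

$$V_s\le3\beta^{s-t}V_t\qquad(t\le s). \tag{12}$$

In all cases $V_{t+1}\le CV_t$, by (11).

*Lemma 3:* The following hold.

i) Two runs with the same schedule satisfy $\tilde E_t\le\Gamma a\|\delta_t\|$ and $\|\delta_{t+1}-\delta_t\|\le2a\|\delta_t\|$. Their values of $(\mathbf q^t,\hat{\mathbf q}^t)$ differ by at most $C\|\delta_t\|$.

ii) Every run satisfies $\sum_tV_t^2<\infty$. If $f$ is coercive and analytic, all agents converge to one critical point of $f$.

iii) Under (P), every run has an integer $j$ such that $m_i^{t+1}\ge V_t/j$ for all $i$ and $t$.

*Proof:* i) Condition (8) holds on $\mathbb R^d$ with $A_i=0$ and $\varepsilon=a$. Then $\tilde E_0\le\Gamma\tilde N_0$, and Lemma 2 propagates this inequality. The rest follows from (9).

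ii) If no time is slow, (12) gives both claims. Otherwise (7) and smoothness give

$$\alpha\big(f(\bar x^t)-f(\bar x^{t+1})\big)\ge N_t^2/2$$

for large $t$. Since $V_t\le(1+2\Gamma)N_t$ at those times, $\sum_tV_t^2<\infty$. Moreover, the decrease of $f$ is at least a fixed multiple of $\|\nabla f(\bar x^t)\|\|\bar x^{t+1}-\bar x^t\|$, and it vanishes only if the step does. For analytic $f$, a bounded sequence with these two properties converges [19, Theorem 3.2]. Coercivity gives boundedness.

iii) If no time is slow, use (12) and $m_i^t\ge\beta^tm_i^0$. Otherwise let $W=\lceil20\Gamma\rceil$, and let $t-W$ be slow. At slow times $\|g_{s+1}-g_s\|\le2aN_s$. So, for small $a_0$, we have $\|g_s-g_t\|\le N_t/8$ for $t-W\le s\le t$. Therefore $\|\bar x^t-\bar x^{t-W}\|\ge WN_t/2$, and

$$\|x_i^t-x_i^{t-W}\|\ge WN_t/2-5\Gamma N_t\ge WN_t/4.$$

One of these $W$ steps of agent $i$ has length at least $N_t/4$, so $m_i^{t+1}\ge\beta^WN_t/4$. The finitely many earlier times are covered by $m_i^{t+1}>0$. ■

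### B. Runs near a Strict Saddle

Let $x^*$ be a strict saddle and take $A_i=\alpha\nabla^2f_i(x^*)$. Let $X_-$ be the span of the eigenvectors of $A$ with negative eigenvalues. Constants may now depend on $x^*$. We say that a run is in a ball at time $t$ if all $x_i^t$ are.

*Lemma 4:* There are an open ball $\mathcal B$ centered at $x^*$, constants $\Lambda>\Lambda_0>1$ and $c\in(0,1)$, and an integer $T_1$ with the following properties.

i) If a run is in $\mathcal B$ at all times from $T$ on, then $V_s\le c^{-1}\Lambda_0^{s-t}V_t$ for $s\ge t\ge T$.

ii) Let two runs with the same schedule be in $\mathcal B$ during $[T,s]$, and let $\delta_{T+T_1}\in X_-$. Then

$$\|\delta_s\|\ge c\Lambda^{s-t}\|\delta_t\|\qquad(T+T_1\le t\le s). \tag{13}$$

iii) Part ii) remains true if the schedules agree only up to a time $\tau\ge T+T_1$, provided that both runs satisfy $\|\hat{\mathbf q}^{k+1}-\mathbf q^{k+1}\|\le c\|\delta_k\|$ for $\tau\le k<s$.

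*Proof:* Let $\Pi$ be the orthogonal projector onto $\ker A$, and let $\mu\le a$ be the smallest modulus of a nonzero eigenvalue of $A$. With $A^\dagger$ the pseudoinverse, put

$$\Lambda^2=1+\mu,\qquad S(\delta)=\langle\delta,A\delta\rangle+\mu\|\Pi\delta\|^2,$$
$$\Lambda_0^2=1+\tfrac\mu2,\qquad S_0(g)=\langle g,A^\dagger g\rangle+\tfrac3\mu\|\Pi g\|^2.$$

We choose $\varepsilon$ small in terms of $\mu$, and then $\mathcal B$ so that (8) holds on it.

i) Let $g^+=g-A(g+e)$ with $\|e\|\le\|g\|/8$, and write $g^\perp=g-\Pi g$. Expanding gives

$$\langle g^+,A^\dagger g^+\rangle\le\langle g,A^\dagger g\rangle-2\|g^\perp\|^2+\tfrac12\|g\|^2.$$

Also $\Pi g^+=\Pi g$ and $|\langle g,A^\dagger g\rangle|\le\|g^\perp\|^2/\mu$. Hence $S_0(g^+)\le\Lambda_0^2S_0(g)-\|g\|^2$.

At a slow time $t\ge T$, (7) shows that $g_{t+1}$ has this form up to an error of at most $2\varepsilon N_t$. For small $\varepsilon$, therefore,

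$$S_0(g_{t+1})\le\Lambda_0^2S_0(g_t)-\tfrac12N_t^2.$$

A negative value of $S_0$ would grow without bound in modulus, whereas $g_t$ is bounded. So $S_0(g_t)\ge0$ at all slow $t\ge T$. For such $t$ and $s\ge t$,

$$\tfrac12N_s^2\le\Lambda_0^2S_0(g_s)\le\Lambda_0^{2(s-t+1)}S_0(g_t).$$

This proves i) when $t$ is slow. Otherwise use (12) and $V_{k+1}\le CV_k$ up to the first slow time.

ii) Let $\delta^+=\delta-A\delta-e$ with $\|e\|\le\|A\delta\|/8$. Then

$$\langle\delta^+,A\delta^+\rangle\le\langle\delta,A\delta\rangle-\tfrac32\|A\delta\|^2\le\Lambda^2\langle\delta,A\delta\rangle-\tfrac12\|A\delta\|^2,$$
$$\mu\|\Pi\delta^+\|^2\le\mu(1+\tfrac\mu2)\|\Pi\delta\|^2+\tfrac3{64}\|A\delta\|^2.$$

Adding these gives $S(\delta^+)\le\Lambda^2S(\delta)-\mu^2\|\delta\|^2/4$.

By Lemmas 2 and 3 i),

$$\tilde E_t-\Gamma\tilde N_t\le\beta^{t-T}\tilde E_T\le\Gamma a\Big(\frac\beta{1-2a}\Big)^{t-T}\|\delta_t\|.$$

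Choose $T_1$ so that $a(\beta/(1-2a))^{T_1}\le\varepsilon$. Then $\tilde E_t\le2\Gamma\tilde N_t$ at $t=T+T_1$, and Lemma 2 preserves this inequality. By (9), $\|\tilde e_t\|\le\|A\delta_t\|/8+2\varepsilon\|\delta_t\|$ from then on. For small $\varepsilon$,

$$S(\delta_{t+1})\le\Lambda^2S(\delta_t)-\mu^2\|\delta_t\|^2/8.$$

Since $S(\delta_{T+T_1})\le0$, we obtain for $s>t\ge T+T_1$

$$\|\delta_s\|^2\ge-S(\delta_s)\ge\Lambda^{2(s-t-1)}\mu^2\|\delta_t\|^2/8.$$

iii) After time $\tau$, regard both runs as using full slots, with $\hat{\mathbf q}^{k+1}-\mathbf q^{k+1}$ as an additive error in $y^{k+1}$. Use the norms $|\cdot|_k$ of the common prefix continued by full slots. Relation (9) is unchanged. The errors add at most $2Cc\|\delta_k\|$ to $\tilde E_{k+1}$, which is at most $\tilde N_k$ if $c\le\varepsilon/(2C)$. Lemma 2 allows this increase, so the proof of ii) applies. ■

Fix $T$ and a prefix of length $T+T_1$, and let $\Phi(x^0)=\bar x^{T+T_1}$. By Lemma 3 i), $\Phi$ is bi-Lipschitz onto its image. A *leaf* is the preimage under $\Phi$ of a translate of $X_-$. We give it the measure $\mathrm{vol}$ pulled back from Lebesgue measure on that translate. By Fubini's theorem, a Borel set that is null in every leaf is Lebesgue null.

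As in [8], countably many of the balls $\mathcal B$ cover all strict saddles. Since $E_t\to0$, a run whose average converges to a strict saddle eventually stays in one of these balls.

*Corollary 1:* Under any fixed admissible schedule, the initial points whose run converges to a strict saddle form a null set.

*Proof:* By (13), each leaf contains at most one point whose run stays in $\mathcal B$ from time $T$ on. ■

A trigger can choose among uncountably many schedules, so Corollary 1 does not cover it.

### C. Randomized Thresholds

*Theorem 1:* Suppose Assumptions 1–3 hold and $\alpha L\le a_0$. Run Algorithm 1 with a threshold of type (P) or (T). For Lebesgue almost every $x^0$, the following hold with probability one.

i) The sequence $\bar x^t$ does not converge to a strict saddle.

ii) If $f$ is coercive and analytic, all agents converge to one point $x^\infty$ with $\nabla f(x^\infty)=0$ and $\nabla^2f(x^\infty)\succeq0$.

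*Proof:* Part ii) follows from i) and Lemma 3 ii). Write $\mathbb P_x$ for the law of the schedule when $x^0=x$. Fix a ball $\mathcal B$ from Lemma 4 and a time $T$. Let $\mathcal A$ be the event that the run is in $\mathcal B$ at all times from $T$ on. It suffices to show that $\mathbb P_x(\mathcal A)=0$ for almost every $x$.

*Step 1: Reduction.* Put $r_t=V_t$ under (P) and $r_t=\rho_{t+1}$ under (T). Fix positive integers $j$, $K$ and $T'\ge T+T_1$. Say that $x$ is *good* for a prefix $\omega^{1:t}$ if $\mathbb P_x(\omega^{1:t})>0$ and:

- the run is in $\mathcal B$ during $[T,t]$;
- $m_i^{s+1}\ge r_s/j$ for all $i$ and $s\le t$;
- $\mathbb P_x(\mathcal A\mid\omega^{1:s})>1-p^{nK}$ for $T'\le s\le t$.

These are Borel conditions on $x$, and they are inherited by shorter prefixes.

By Lévy's zero–one law, $\mathbb P_x(\mathcal A\mid\omega^{1:s})\to1$ almost surely on $\mathcal A$. Combining this with Lemma 3 iii), almost every run in $\mathcal A$ has a $j$ with the following property: for every $K$ there is a $T'$ for which $x$ is good for all prefixes of the run. It therefore suffices to find, for each $j$, one $K$ such that for every $T'$ the probability of being good forever is zero for almost every $x$.

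We may also fix the first $T+T_1$ slots and restrict $x$ to one leaf. Let $G(\omega^{1:t})$ be the set of good points in that leaf. Constants below may depend on $T$, but not on $j$, $K$, $T'$ or $t$.

*Step 2: Good points are much closer than the threshold.* Let $t\ge T'$ and $x,x'\in G(\omega^{1:t})$, and put $r=\max\{r_t,r'_t\}$. We claim that

$$\|\delta_t\|\le C(\Lambda_0/\Lambda)^K\,r. \tag{14}$$

The next $K$ slots are full with conditional probability at least $p^{nK}$. By the third condition of goodness, each of the two runs has a continuation, generated by Algorithm 1, that begins with $K$ full slots and lies in $\mathcal A$. Along both continuations,

$$\|\hat{\mathbf q}^s-\mathbf q^s\|\le C_2\Lambda_0^{s-t}r\qquad(s>t).$$

Under (P), this follows from $\|\hat{\mathbf q}^s-\mathbf q^s\|\le2V_s$ and Lemma 4 i). Under (T), it follows from (5) and the monotonicity of $\rho_s$.

Suppose that $\|\delta_t\|>c^{-2}C_2\Lambda_0(\Lambda_0/\Lambda)^Kr$. By Lemma 4 ii), (13) holds at $s=t+K$. Whenever it holds at some $s\ge t+K$, we have

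$$c\|\delta_s\|\ge C_2\Lambda_0^{K+1}\Lambda^{s-t-K}r\ge C_2\Lambda_0^{s+1-t}r.$$

This is the hypothesis of Lemma 4 iii) at $k=s$, with $\tau=t+K$. By induction, (13) holds for all $s$. That is impossible, because $\delta_t\ne0$ and both runs stay in $\mathcal B$. This proves (14).

*Step 3: Good points have nearly the same law for the next slot.* The guard forces the same agents in both runs. The others decide independently, and agent $i$ broadcasts with probability $F(u/m)$, where $u=\|\hat q_i^t-q_i^{t+1}\|$ and $m=m_i^{t+1}$.

Assume $m\ge m'$, and let $L_F$ be the Lipschitz constant of $F$. We have $F=1$ on $[\bar U,\infty)$ and $\min\{u'/m,\bar U\}\ge(m'/m)\min\{u'/m',\bar U\}$. Hence

$$|F(u/m)-F(u'/m')|\le L_F\,\frac{|u-u'|+\bar U|m-m'|}{m}.$$

The denominator is at least $r/j$. By Lemma 3 i), the numerator is at most $C\max_{s\le t}\|\delta_s\|$. This maximum is at most $C\|\delta_t\|$, by (13) for $s\ge T+T_1$ and by Lemma 3 i) for earlier $s$. Using (14), for every $b\in\{0,1\}^n$,

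$$\big|\mathbb P_x(\omega^{t+1}=b\mid\omega^{1:t})-\mathbb P_{x'}(\omega^{t+1}=b\mid\omega^{1:t})\big|\le\epsilon_K:=Cj(\Lambda_0/\Lambda)^K. \tag{15}$$

Choose $K$ so that $1+2^n\epsilon_K<\Lambda$. This choice does not depend on $T'$, the prefix or the leaf.

*Step 4: Summing over schedules.* With $\sup\emptyset=0$, define

$$Z_t=\sum_{\omega^{1:t}}\ \sup_{x\in G(\omega^{1:t})}\mathbb P_x(\omega^{1:t}).$$

For $t\ge T'$, compare each good point with one fixed good point by (15). This gives

$$\sum_b\ \sup_{x\in G(\omega^{1:t})}\mathbb P_x(\omega^{t+1}=b\mid\omega^{1:t})\le1+2^n\epsilon_K.$$

The sets $G$ shrink along prefixes, so $Z_{t+1}\le(1+2^n\epsilon_K)Z_t$. Also $Z_{T'}\le2^{nT'}$.

By (13), $\Phi(G(\omega^{1:t}))$ has diameter at most $C\Lambda^{-t}$. As $\dim X_-\ge1$, it follows that $\mathrm{vol}\,G(\omega^{1:t})\le C\Lambda^{-t}$. Therefore

$$\int\mathbb P_x\big(x\in G(\omega^{1:t})\big)\,d\mathrm{vol}(x)\le C\Lambda^{-t}Z_t\le C\,2^{nT'}\Big(\frac{1+2^n\epsilon_K}{\Lambda}\Big)^t\longrightarrow0.$$

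Thus almost every point of the leaf is good forever with probability zero. ■

*Remark 1:* The probability $p$ and the spread of the nonzero values of $U_i^t$ may be arbitrarily small, and $a_0$ depends on neither. The exceptional set of initial points cannot be removed. With identical costs, a run started at a saddle stays there under every schedule.

### D. Arbitrary Schedulers

Call a law on admissible schedules *noisy* if there is $p_0>0$ such that, after any prefix, every admissible value of the next slot has conditional probability at least $p_0$. This is a semi-random source in the sense of [20]. Any scheduler becomes noisy, with $p_0=p^n$, if its unforced decisions are flipped independently with probability $p\in(0,1/2]$. The scheduler may be the rule (3), or an adversary that knows all costs and the whole state.

Let $x^*$ be a nondegenerate strict saddle, and let the costs be analytic. The vector $z=(\bar x-x^*,y)$ determines $(\mathbf q,\hat{\mathbf q})$. In these coordinates (2) reads $z^{t+1}=\Psi_{\omega^{t+1}}(z^t)$, where each $\Psi_b$ is analytic and fixes $0$. Write $z=(u,v)$, where $u$ is the component of $\bar x-x^*$ in $X_-$ and $v$ collects the other coordinates.

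*Lemma 5:* There are a complex ball $D$ centered at $0$, a real neighborhood $\mathcal O$ of $z=0$, and numbers $\gamma_K\to0$ such that every admissible continuation $\omega$ of a prefix has a bounded holomorphic map $\varphi^\omega$ on $D$ with these properties.

i) If the orbit of $(u,v)$ under $\omega$ stays in $\mathcal O$, then $u=\varphi^\omega(v)$. If $(u,v)\in\mathcal O$ and $u=\varphi^\omega(v)$, the orbit tends to $0$.

ii) If $\omega$ and $\omega'$ agree in their first $K$ slots, then $\sup_D\|\varphi^\omega-\varphi^{\omega'}\|\le\gamma_K$.

Appendix B proves this by the Lyapunov–Perron method. We also use two classical facts [21, Chapter II, Sections B and D]. First, the ring of holomorphic germs at $0$ is Noetherian. Second, Cartan's division theorem with bounds implies the following. Given $\phi_1,\dots,\phi_k$ holomorphic on $D$, there are a neighborhood $D'$ of $0$ and a constant $C$ such that

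$$|\phi(v)|\le C\,\sup_D|\phi|\ \max_l|\phi_l(v)|\qquad(v\in D') \tag{16}$$

for every bounded holomorphic $\phi$ on $D$ whose germ at $0$ lies in the ideal generated by the $\phi_l$.

*Theorem 2:* Suppose Assumptions 1 and 2 hold, $\alpha L\le a_0$, and every $f_i$ is real analytic. There is a Lebesgue null set $\mathcal Z\subset\mathbb R^d$ such that, for every $x^0\notin\mathcal Z$ and every noisy law, the probability that $\bar x^t$ converges to a nondegenerate strict saddle is zero.

*Proof:* Let $\mathcal Z$ consist of the initial points that converge to a strict saddle under some admissible schedule whose slots are eventually all full. There are countably many such schedules, so $\mathcal Z$ is null by Corollary 1. Nondegenerate saddles are countable, so it suffices to treat one of them, $x^*$.

The set $\Omega$ of admissible continuations of a prefix depends only on its last $B$ slots. Fix one of these finitely many sets, and let $\omega_0\in\Omega$ be the continuation by full slots. Consider the ideal generated by the components of all germs $\varphi^\omega-\varphi^{\omega_0}$ with $\omega\in\Omega$. Finitely many continuations $\omega_1,\dots,\omega_k$ already generate it. Put

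$$w(v)=\max_{0\le l\le k}\|\varphi^{\omega_l}(v)-\varphi^{\omega_0}(v)\|.$$

The components of every $\varphi^\omega-\varphi^{\omega_l}$ lie in the ideal. By (16) and Lemma 5 ii), there is $K$ such that

$$\|\varphi^\omega(v)-\varphi^{\omega_l}(v)\|\le w(v)/3\qquad(v\in D') \tag{17}$$

whenever $\omega\in\Omega$ agrees with $\omega_l$ in its first $K$ slots. Take $K$ and $D'$ that work for all the sets $\Omega$, and shrink $\mathcal O$ so that $v\in D'$ on it.

Suppose that the run from $x^0$ converges to $x^*$ with positive probability. Then, for some $T$, the event $\mathcal A=\{z^t\in\mathcal O\text{ for all }t\ge T\}$ has positive probability. By Lévy's law, some prefix of length $t\ge T$ satisfies $\mathbb P(\mathcal A\mid\omega^{1:t})>1-p_0^K$. Let $(u,v)$ be the state after this prefix, and let $\Omega$ be its set of continuations.

For each $l$, the first $K$ slots of $\omega_l$ have conditional probability at least $p_0^K$. So they extend to some $\omega\in\Omega$ that keeps the orbit in $\mathcal O$. Lemma 5 i) and (17) give

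$$\|u-\varphi^{\omega_l}(v)\|\le w(v)/3\qquad(l=0,\dots,k).$$

Hence $w(v)\le2w(v)/3$, so $w(v)=0$ and $u=\varphi^{\omega_0}(v)$. The run continued by full slots then converges to $x^*$, which means that $x^0\in\mathcal Z$. ■

## V. A Counterexample for the Deterministic Rule

If $\eta\le1$, an agent that has just broadcast always satisfies (3), so every slot is full. We show that saddle avoidance can fail for every $\eta>1$ close enough to one.

Let $n=d=2$ and $P=\frac12\mathbf 1\mathbf 1^T$. For $\nu>0$, put

$$\lambda=5\nu^6+\frac{\nu^8}{16},\qquad A=\begin{bmatrix}\lambda&0\\0&-\nu^5\end{bmatrix},\qquad H=\nu^3\begin{bmatrix}1&2\\2&4\end{bmatrix}.$$

*Theorem 3:* Let $\nu$ be sufficiently small, and let $f_1,f_2$ be $C^2$ with $\nabla f(0)=0$ and

$$\|\alpha\nabla^2f_1(0)-(A+H)\|<\nu^{10},\qquad\|\alpha\nabla^2f_2(0)-(A-H)\|<\nu^{10}.$$

Run (2) with the test (3), where $\eta$ may vary with the agent and the slot subject to $|\sqrt{\eta-1}-\lambda|\le\nu^{10}$. Then $0$ is a nondegenerate strict saddle, and both agents converge to it linearly from a nonempty open set of initial points. The schedules of these runs obey the guard of Lemma 1 ii).

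*Proof:* The saddle claim holds because $\alpha\nabla^2f(0)$ is within $\nu^{10}$ of $A$. We work in a ball around $0$ on which the Hessian bounds hold. The origin is its only critical point.

Let $z_t=\bar x^{t+1}-\bar x^t$, and let $\Delta$ denote the forward difference. Let $\chi_t$, $w_t$ and $[D_t^x;D_t^\sigma]$ be half the difference between agents 1 and 2 of $x_i^t$, $\sigma_i^t$ and $q_i^t-\hat q_i^t$, respectively. With upper signs for agent 1, (2) gives

$$\chi_{t+1}=D_t^x-D_t^\sigma,\qquad\Delta x_i^t=z_t\pm\Delta\chi_t.$$

Up to errors $O(\nu^{10})\max_i\|\Delta x_i^t\|$, it also gives

$$\begin{aligned}z_{t+1}&=z_t-Az_t-H\Delta\chi_t,\\ w_{t+1}&=D_t^\sigma+Hz_t+A\Delta\chi_t,\\ \Delta\sigma_i^t&=Az_t+H\Delta\chi_t\pm\Delta w_t.\end{aligned}\tag{18}$$

An agent that broadcast in slot $t$ does so in slot $t+1$ exactly when $\|\Delta\sigma_i^t\|\ge\sqrt{\eta-1}\,\|\Delta x_i^t\|$. These relations are homogeneous, so in each calculation we scale the latest mean step to

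$$z=(1,r\nu^3),\qquad 0\le r\le1.$$

Then $Az=(\lambda,-r\nu^8)$, $Hz=\nu^3(1,2)+O(\nu^6)$ and $H^2z=\nu^6(5,10)+O(\nu^9)$.

*After three full slots.* Here $\Delta x_i=z$ and $\Delta\sigma_i=(I\mp H)Az+O(\nu^{10})$. The latter has norm $\lambda(1\mp\nu^3)+O(\nu^{10})$, while the threshold is $\lambda+O(\nu^{10})$. So agent 1 is silent and agent 2 broadcasts.

*After a silence.* Shift time so that slots $-2$ and $-1$ are full and only agent $j$ is silent in slot $0$. Let $z_{-1}=z$. Put $\varsigma=1$ if $j=1$ and $\varsigma=-1$ if $j=2$. The failed test gives $D_0^\sigma=O(\nu^6)$, so

$$Y:=\chi_1=\tfrac\varsigma2z+O(\nu^6).$$

- In slot 1, agent $j$ has $\|\hat x_j^0-x_j^1\|=\frac52+o(1)$ and $\|\Delta x_j^0\|=\frac32+o(1)$. The other agent has $\Delta\sigma^0=HY+O(\nu^6)$, which is of order $\nu^3$. Both broadcast.
- In slot 2, $\chi_2=0$ and both agents have $\Delta\sigma^1=-HY+O(\nu^6)$. Both broadcast.
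- In slot 3, $\Delta x_i^2=z_2=z+O(\nu^6)$ and $\Delta w_2=(A+H^2)Y+O(\nu^9)$. Agent $j$ has $\Delta\sigma^2=\nu^6(10,5)+o(\nu^6)$ and broadcasts.

In slot 3 the other agent has

$$\Delta\sigma^2=\tfrac12(A-H^2)z+O(\nu^9),\qquad\|\Delta\sigma^2\|=5\nu^6+\tfrac r2\nu^8+O(\nu^9).$$

Comparing with $\lambda$, it broadcasts if $r\ge5/32$ and is silent if $r\le3/32$. Whenever it broadcasts, slots 1 to 3 are full, and agent 1 alone is silent in slot 4.

The next silence thus occurs in a slot $\ell\in\{3,4\}$, again by one agent after two full slots. The terms $\pm HY$ cancel when (18) is summed, leaving

$$z_{\ell-1}=z-\ell Az+AHY+O(\nu^{10}).$$

The first coordinate is $1-\ell\lambda+O(\nu^9)$, and the slope parameter becomes

$$r^+=r+\nu^5\big(\ell r-\varsigma+O(\nu)\big). \tag{19}$$

*An invariant interval.* The silence that follows one of agent 2 is always by agent 1. Consider the change of $r$ between consecutive silences of agent 1, starting in $[1/16,3/16]$. By (19), this change is $O(\nu^5)$.

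- If $r\ge5/32$, it equals $\nu^5(4r-1+O(\nu))$, which is negative.
- If $r\le3/32$, agent 2 is silent in between and the two values of $\varsigma$ cancel. The change is at least $\nu^5(6r-O(\nu))$, which is positive.

Hence $[1/16,3/16]$ is invariant, and the steps shrink by a factor of at most $1-2\lambda$ from one silence to the next.

*Initial points.* Return to the original time. Take the small $x^0\ne0$ for which $z_0=-\alpha\nabla f(x^0)$ is parallel to $(1,r\nu^3)$ with $3/32<r<5/32$. They form a nonempty open set, since $\nabla f$ is a local diffeomorphism. Such an $x^0$ has slope $O(\nu^4)$, and $\|z_0\|$ is of order $\nu^6\|x^0\|$.

We have $\|w_0\|\ge\|z_0\|$. This is clear for small $x^0$ if $\nabla f_1(0)\ne\nabla f_2(0)$. Otherwise $\|w_0\|$ is of order $\nu^3\|x^0\|$. By (18), slot 1 is therefore full. Since $\chi_0=\chi_1=\chi_2=0$, the test in slot 2 is the one computed after three full slots. The run then follows the cycle above.

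The total length of the run is $O(\|z_0\|/\lambda)=O(\|x^0\|)$. So it stays in the ball and converges linearly to a critical point, which must be $0$. ■

*Remark 2:* One instance is

$$\alpha f_{1,2}(x)=\tfrac12x^T(A\pm H)x+\nu^5\frac{(x^{[2]})^4}{1+(x^{[2]})^2},$$

where $x^{[2]}$ is the second coordinate. These costs are analytic, $f$ is coercive, and $\alpha L=O(\nu^3)$. For small $\nu$, Corollary 1 and Theorems 1 and 2 therefore apply. Every fixed admissible schedule avoids the saddle from almost every initial point, so the attraction is caused by the feedback from state to schedule.

*Remark 3:* The condition $p>0$ cannot be dropped from Theorem 1. Use (P) with the guard of Lemma 1 ii), $\beta\le3/5$ and small $m_i^0$. In the runs above, every local step has length at most $(\frac32+o(1))\|z\|$, and the step before an unforced test has length $(1+o(1))\|z\|$. So (5) reduces to (3) with $\eta=(U_i^t)^2$ at every unforced test. The saddle thus remains attracting when $U_i^t$ is uniform on the interval allowed by Theorem 3.

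## VI. Conclusions

A deterministic progress-based trigger can stabilize a saddle that every fixed admissible schedule avoids. Under a consensus guard and a small step-size, an arbitrarily small amount of randomness in the broadcast times restores avoidance from almost every initial point. We proved this for all strict saddles of $C^2$ costs under two families of randomized thresholds, and for nondegenerate saddles of analytic costs under every noisy scheduler.

The results are asymptotic. They bound neither the escape time nor the number of broadcasts. Theorem 1 uses a discounted progress measure and does not cover the memoryless rule (3) with a random $\eta$. It also remains open whether Theorem 2 extends to degenerate saddles, or to noise that only adds broadcasts.

## Appendix

### A. Proof of Lemma 1

i) Put $\psi_t=\max\{\|b^t\|,\ 4\|\hat b^t-b^t\|/\kappa\}$. We have $b^{t+1}=Pb^t-(I-P)(\hat b^t-b^t)$ and $\|I-P\|\le2h$. Hence $\|b^{t+1}\|\le(1-h\kappa/2)\psi_t$.

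For $t\ge s+B$, the timeout and the bound $\|\hat b^k\|\le\frac54\psi_k$ give

$$\frac4\kappa\|\hat b^{t+1}-b^{t+1}\|\le\frac4\kappa\sum_{t-B<k\le t}\|b^{k+1}-b^k\|\le\frac{10hB}\kappa\max_{t-B<k\le t}\psi_k.$$

The last coefficient is at most $1/2$. So $\psi_{t+1}\le(1-h\kappa/2)\max_{t-B<k\le t}\psi_k$. The first $B$ steps change the norm by a bounded factor, and uniform exponential decay follows.

ii) Any four consecutive slots contain two consecutive full slots. After these, $b=\hat b=0$. ■

### B. Proof of Lemma 5

Count time from the end of the prefix. The Jacobian $J_b=D\Psi_b(0)$ is the update (2) for the quadratic costs with Hessians $\nabla^2f_i(x^*)$, so it obeys (7) and (11). For $z=(\xi,y)$, put

$$Q_k(z)=\langle\xi,A\xi\rangle+a|y|_k^2,\qquad N=\|A\xi\|,\qquad E=|y|_k.$$

In one linear step, $\langle\xi,A\xi\rangle$ changes by at most $-N^2+Ca^2E^2$. The new value of $E^2$ is at most $\beta E^2+CN^2$. These two constants do not depend on $x^*$. For small $a_0$, the invertibility of $A$ then gives

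$$Q_{k+1}(J_{\omega^{k+1}}z)\le Q_k(z)-c\|z\|^2 \tag{20}$$

for some $c>0$. Also $Q_k(z)\le C\|v\|^2$, and $Q_k(z)\ge0$ when $u=0$.

*The linear problem.* Consider $z_{k+1}=J_{\omega^{k+1}}z_k+\zeta_k$, with $v_0$ and $\zeta\in\ell^2$ given. Summing (20) yields

$$\sum_{k<l}\|z_k\|^2\le C\big(\|v_0\|^2+\|\zeta\|_{\ell^2}^2\big)-\tfrac2cQ_l(z_l).$$

The terminal condition $u_l=0$ is a square linear system for $u_0$. By this estimate, it has a unique solution, bounded uniformly in $l$. A subsequential limit as $l\to\infty$ gives a solution in $\ell^2$. Every $\ell^2$ solution has $Q_l(z_l)\to0$ and hence satisfies

$$\|z\|_{\ell^2}\le C(\|v_0\|+\|\zeta\|_{\ell^2}), \tag{21}$$

so it is unique. Taking real and imaginary parts extends these statements to complex data. The constants do not depend on $\omega$.

*The nonlinear problem.* On a small complex ball, $\Psi_b-J_b$ is holomorphic and has an arbitrarily small Lipschitz constant. Substitute $\zeta_k=(\Psi_{\omega^{k+1}}-J_{\omega^{k+1}})(z_k)$. By (21) and the contraction principle, every $v_0$ in a small complex ball $D$ has an orbit $z^\omega(v_0)$ with $\|z^\omega(v_0)\|_{\ell^2}\le C\|v_0\|$.

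This orbit is a uniform limit of Picard iterates, so it is holomorphic in $v_0$. By (21), it is the only $\ell^2$ orbit with this $v_0$ that stays in the small ball. Let $\varphi^\omega(v_0)$ be its initial $u$-component.

Near $0$, (20) holds for the real nonlinear maps with $c/2$ in place of $c$. A real orbit that stays in a small neighborhood $\mathcal O$ therefore lies in $\ell^2$. This proves i).

Applying (21) from time $k$ gives $\sum_{l\ge k}\|z_l^\omega\|^2\le C\|z_k^\omega\|^2$. These tails thus decay geometrically, uniformly in $\omega$ and $v_0\in D$.

Finally, let $\omega$ and $\omega'$ agree in $K$ slots. Then $z^{\omega'}(v_0)$ solves the recursion for $\omega$ with a forcing that vanishes for $k<K$ and is $O(\|z_k^{\omega'}\|)$ afterwards. Applying (21) to $z^\omega(v_0)-z^{\omega'}(v_0)$ proves ii). ■
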